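# THE LABEL COMPLEXITY OF GREEDY MODEL CAPACITY MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The log-loss regret of a Bayesian active learner equals the conditional mutual information between the model parameter and a test label. In practice this criterion is minimized greedily. In this paper the greedy rule is analyzed for general hypotheses classes. We assume binary labels with probabilities bounded away from zero, a correct prior, and freedom to query any feature repeatedly.

In the first part, the label complexity under the worst prior is determined, up to a metric entropy factor and logarithms, for every class enlarged by one nuisance parameter. For classifiers with binary symmetric channel (BSC) noise, this complexity is polynomial exactly when the class is learnable from polynomially many statistical queries. For VC dimension $d$ and an unknown binary noise channel, the worst case regret after $n$ labels is $n^{-2/(d+2)}$ up to a logarithm, while random sampling attains $O(d\log n/n)$.

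In the second part, the greedy rule is shown to attain regret $\exp(-\Omega(n^{1/4}))$ for homogeneous linear separators of fixed dimension with uniform features and a known BSC. Planning $k$ queries ahead can be as poor as using only $k$ random labels. A tempered version of the criterion repairs the rule: on every class of $M$ hypotheses, its Bayes regret comes within a constant factor of the minimax regret $\epsilon$ using $O(\log M\log(1/\epsilon))$ times as many labels.

***Index Terms***— Active Learning, Conditional Mutual Information, Greedy Algorithms, Statistical Queries, Linear Separator

## 1. INTRODUCTION

A passive learner receives the labels of randomly drawn features. An active learner chooses the features itself, and so needs a criterion for choosing them. Shayovitz and Feder [1] derived such a criterion from the minimax log-loss regret: the selection policy should minimize the conditional model capacity, $\max_\pi I(Y;\theta|X,X^n,Y^n)$. They left this minimization unsolved, and treated linear separators with a separate scheme based on posterior matching.

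The usual way to apply the criterion is to fix a prior and minimize the mutual information one query at a time. This rule is used in [2] and is also known as expected predictive information gain [3]. It goes back to MacKay [4] and to expected log-loss reduction [5]. Consistency of such rules is known for Gaussian processes [6] and for finite models [7]. Quantitative bounds are known for Gaussian processes [8], and Mussmann [9] recently bounded the approximation ratio in Bayesian linear regression. However, these bounds rely on linear Gaussian structure. We know of no rate for general classes, or even for the linear separators of [1].

It is also known that myopia can be costly. Golovin, Krause and Ray [10] gave identification problems on which myopic information gain needs exponentially more tests than the optimal policy. Such examples do not tell us on which classes the rule fails, or how large the loss can be.

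Another approach replaces the criterion by one that is easier to analyze. Examples are splitting pairs of distant hypotheses [11, 12], cutting edges between equivalence classes [10, 13], and solving a decision-estimation game [14]. These methods have general guarantees, but the guarantees do not transfer to the criterion of [1].

In the first part of this work, the label complexity of the greedy rule is characterized by a covariance parameter of the class. The upper bound holds for every class, and the lower bound holds once a nuisance parameter is added. Two consequences are an equivalence with statistical query learning and a sharp worst case exponent for VC classes with an unknown noise channel. In the second part, the rule is shown to need only polylogarithmically many labels for linear separators with uniform features and a known BSC. Two repairs are then examined: lookahead fails in the worst case, while tempering succeeds on every finite class.

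## 2. GREEDY ACTIVE LEARNING PROBLEM FORMULATION

In this section the greedy rule is defined and related to the posterior covariance. Labels take values in $\{\pm1\}$, and a hypotheses class is a family $\mathcal F=\{f_\theta\}$ with

$$p(y|x,\theta)=\frac{1+yf_\theta(x)}{2},\qquad |f_\theta(x)|\le b<1. \tag{1}$$

A classifier $h$ observed through a BSC with crossover probability $p\in(0,\frac12)$ corresponds to $f=bh$, where $b=1-2p$. We write $B=1/(1-b^2)$. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $b$ and may change between lines.

The test feature $X$ has a known distribution $P$, and $\|\cdot\|$ is the norm of $L^2(P)$. We assume that this space is separable and that $f_\theta(x)$ is jointly measurable. Any feature may be queried any number of times, and labels are independent given $\theta$.

The parameter is drawn from a prior $\pi$ known to the learner, and $\pi_t$ is the posterior after $t$ labels. Define

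$$J(\pi)=I_\pi(Y;\theta|X)=\min_q\int D(p_\theta\|q\,|P)\,d\pi(\theta), \tag{2}$$

where $D(\cdot\|\cdot|P)$ is the KL divergence averaged over $X$. As in [1], the mixture learner has expected regret

$$R_n=I(Y;\theta|X,X^n,Y^n)=\mathbf E\,J(\pi_n). \tag{3}$$

Since $J$ is concave, $J(\pi_t)$ is a supermartingale with values in $[0,\log2]$. For passive learning the chain rule gives

$$R_n\le I(\theta;Y^n|X^n)/n. \tag{4}$$

Observing a label $Y_x$ at $x$ reduces $J$ in expectation by the gain $G(x)=I(Y_x;Y|X)$. Algorithm 1 maximizes this gain.

**Algorithm 1** Greedy Capacity Minimization

> **for** $t=0$ to $n-1$ **do**
> &emsp; $x_{t+1}\leftarrow\arg\max_x I_{\pi_t}(Y_x;Y|X)$
> &emsp; $y_{t+1}\leftarrow Label(x_{t+1})$
> &emsp; $\pi_{t+1}\leftarrow$ Bayes update of $\pi_t$

We call a policy *greedy* if each query achieves at least half of $\sup_xG(x)$. Thus our results do not depend on tie breaking or on the existence of a maximizer.

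For a distribution $\pi$, let $\bar f$ be the mean of the random function $f=f_\theta$. Let $K$ be its covariance operator on $L^2(P)$, with largest eigenvalue $\lambda$. Define

$$V(\pi)=\mathbf E\|f-\bar f\|^2,\qquad \kappa_x=\mathrm{Cov}(f,f(x))\in L^2(P),\qquad s(\pi)=\sup_x\|\kappa_x\|.$$

We abbreviate $V_t=V(\pi_t)$ and $s_t=s(\pi_t)$.

**Lemma 2.1.** *For every $\pi$, feature $x$, bounded scalar $u=u(\theta)$ and finite dimensional subspace $W\subset L^2(P)$,*

$$\tfrac12V\le J\le BV,\qquad \tfrac12\|\kappa_x\|^2\le G(x)\le B^2\|\kappa_x\|^2, \tag{5}$$

$$\|\mathrm{Cov}(f,u)\|^2\le\lambda\,\mathrm{Var}(u),\qquad \lambda\le\|K\|_{HS}\le s\le\sqrt\lambda, \tag{6}$$

$$V\le\mathbf E\,\mathrm{dist}(f,W)^2+\sqrt{\dim W}\,\|K\|_{HS}. \tag{7}$$

*Proof.* By Pinsker's inequality and the $\chi^2$ bound, the divergence between signs with means $a,a'$ lies between $(a-a')^2/2$ and $(a-a')^2/(1-a'^2)$. If two such signs have covariance $z$, the same bounds put their mutual information between $z^2/2$ and $z^2/((1-a^2)(1-a'^2))$. This gives (5).

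The first part of (6) is Cauchy–Schwarz applied to $\mathrm{Cov}(\langle f,\phi\rangle,u)$ for unit vectors $\phi$. Taking $u=f(x)$ gives $s\le\sqrt\lambda$. Also $\lambda^2\le\|K\|_{HS}^2=\int\|\kappa_x\|^2dP(x)\le s^2$.

For (7), let $\Pi$ be the projection on $W$. Then $V=\mathrm{tr}((I-\Pi)K)+\mathrm{tr}(\Pi K)$. The first term is the variance of $(I-\Pi)f$, and the second is at most $\|\Pi\|_{HS}\|K\|_{HS}$. □

By (5), a greedy query has gain at least $s_t^2/4$. The expected gains sum to at most $\log2$. Hence every greedy policy satisfies

$$\|\kappa_{x_{t+1}}\|\ge\frac{s_t}{2B},\qquad \sum_{t\ge0}\mathbf E\,s_t^2\le4\log2. \tag{8}$$

This already gives consistency for every prior. Indeed, averaging (7) over $t<n$ yields $R_n\le B\,\mathbf E\,\mathrm{dist}(f,W)^2+C\sqrt{\dim W/n}$, and the first term can be made arbitrarily small.

## 3. LABEL COMPLEXITY OF THE GREEDY LEARNER

In this section the number of labels needed by the greedy rule is characterized. The relevant parameter of the class is

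$$\Gamma(\epsilon)=\max\left\{\frac1\epsilon,\ \sup_{\pi:\,V(\pi)\ge\epsilon}\frac1{s(\pi)}\right\}, \tag{9}$$

where $\pi$ ranges over distributions on $\mathcal F$.

Let $\mathcal F^+$ be $\mathcal F$ with one nuisance parameter added. There is a new feature $x_0$ whose label has an unknown mean $\beta\in[-b,b]$, and the test distribution becomes $\frac12P+\frac12\delta_{x_0}$. For passive learning, this adds only $\log(n+1)/n$ to the bound (4).

**Theorem 3.1** (Square Root Law)**.** *Let $0<\epsilon\le\frac12$ and $\Gamma=\Gamma(\epsilon)$.*

*(a) Suppose $\Gamma<\infty$, and let $e^H$ be the covering number of $\mathcal F$ in $L^2(P)$ at radius $1/(24B\Gamma)$. For every prior on $\mathcal F$ or $\mathcal F^+$, every greedy policy has $R_n\le C\epsilon$ whenever*

$$n\ge C\,\Gamma\min\{\Gamma,\ H+\log\Gamma\}\log(1/\epsilon). \tag{10}$$

*(b) For every $1\le n\le c\Gamma$ there is a prior on $\mathcal F^+$ under which every greedy policy has $R_n\ge c\epsilon$.*

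Note that the best available gain can be as small as $\Gamma^{-2}$, so adding up gains only gives a bound of order $\Gamma^2$. The theorem shows that, up to the entropy factor, the answer is its square root.

For example, consider $M\ge2$ orthonormal classifiers with BSC noise. The uniform prior has $V\ge b^2/2$ and $\lambda\le1/M$, so $\Gamma(b^2/2)\ge\sqrt M$. With the nuisance parameter, the greedy rule needs $\Omega(\sqrt M)$ labels to reach a small constant regret, while random sampling needs $O(\log M)$. The coordinate separators in $\mathbb R^M$, with uniform features, form such a class.

The proof uses two lemmas. The first says that a greedy query with gain $s^2$ reveals information of order at least $s$ about a quantized parameter. Charging progress to such information follows the information ratio method [15, 16].

**Lemma 3.2.** *If the class is covered by $e^H$ balls of radius $\eta$, then for every prior and greedy policy,*

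$$\sum_{t<n}\mathbf E\,s_t\le8B^2H+4Bn\eta. \tag{11}$$

*Proof.* Let $Z$ index a ball containing $f$, and let $f_Z$ be its center. Condition on the first $t$ labels, let $x=x_{t+1}$, and put $u=\mathbf E[f(x)|Z]$. Since $f(x)-u$ is uncorrelated with every function of $Z$,

$$\kappa_x=\mathrm{Cov}(f,u)+\mathrm{Cov}(f-f_Z,\ f(x)-u).$$

The last term has norm at most $\eta$. Pinsker's inequality gives $\mathrm{Var}(u)\le2I_t$, where $I_t=I_{\pi_t}(Z;Y_x)$. Using (8), (6) and in particular $\lambda\le s_t$,

$$\frac{s_t}{2B}\le\sqrt{2s_tI_t}+\eta\le\frac{s_t}{4B}+2BI_t+\eta.$$

Thus $s_t\le8B^2I_t+4B\eta$. By the chain rule, $\sum_t\mathbf EI_t\le H$. □

The second lemma says that one unknown bias stays uncertain at scale $1/\sqrt n$ throughout $n$ queries.

**Lemma 3.3.** *Let $\beta=\beta_0+\delta\sigma\in[-b,b]$, where $\sigma$ is a fair sign independent of $\beta_0$ and $\delta^2\le1/(8Bn)$. Let $Y_1,Y_2,\ldots$ be labels with mean $\beta$. With probability at least $\frac12$,*

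$$\mathbf E\big[\mathrm{Var}(\beta|Y^u)\,\big|\,Y^t\big]\ge\delta^2/2\quad\text{for all }t\le u\le n. \tag{12}$$

*In particular, if $\beta$ is uniform on an interval of length at least $b/2$, then with probability at least $\frac12$, $\mathrm{Var}(\beta|Y^t)\ge c_1/n$ for all $t\le n$. Here $c_1>0$ depends only on $b$.*

*Proof.* Let $\hat\sigma=\mathbf E[\sigma|\beta_0,Y^n]$. The left side of (12) is at least $\delta^2(1-\mathbf E[\hat\sigma^2|Y^t])$. Moreover,

$$\mathbf E\hat\sigma^2\le2I(\sigma;Y^n|\beta_0)\le2nB\delta^2\le\tfrac14.$$

Doob's inequality for the martingale $\mathbf E[\hat\sigma^2|Y^t]$ proves (12).

For the uniform case, divide the interval into equal pieces of length $4\delta$, with $\delta$ as large as the hypothesis permits. Take $\beta_0$ uniform on the union of their middle halves. □

*Proof of Theorem 3.1.* (a) Consider a distribution on $\mathcal F^+$ whose marginal on $\mathcal F$ has parameters $V$ and $s$. Its own parameters satisfy

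$$V^+=\tfrac12(V+\mathrm{Var}\,\beta),\qquad s^+\ge\max\{s,\mathrm{Var}\,\beta\}/\sqrt2.$$

Therefore, in either class, $V_t\ge\epsilon$ implies $s_t\ge1/(\sqrt2\,\Gamma)$. At radius $\eta=1/(24B\Gamma)$, either class has metric entropy at most $H'=H+\log\lceil1/\eta\rceil$.

Let $\tau$ be the first time at which $V_t<\epsilon$. By (11) and (8),

$$\Pr(\tau\ge n_0)\le\min\left\{\sqrt2\,\Gamma\Big(\frac{8B^2H'}{n_0}+4B\eta\Big),\ \frac{8\Gamma^2\log2}{n_0}\right\}.$$

This is at most $\frac12$ for $n_0=\lceil\min\{48B^2\Gamma H',\,12\Gamma^2\}\rceil$.

The bound holds for every prior, so it can be applied again after each block of $n_0$ queries. After $\lceil\log_2(1/\epsilon)\rceil$ blocks, $\Pr(\tau>n)\le\epsilon$. Optional stopping and (5) give $R_n\le B\epsilon+\epsilon$.

(b) If $\Gamma>1/\epsilon$, choose $\pi$ on $\mathcal F$ with $V(\pi)\ge\epsilon$ and $s(\pi)<c_1/(2Bn)$. This is possible for $n\le c\Gamma$. If $\Gamma=1/\epsilon$, let $\pi$ be a point mass. In both cases let $\beta$ be independent and uniform on $[-b,b]$.

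As long as only $x_0$ has been queried, the posterior is a product whose first factor is $\pi$. Writing $v$ for the posterior variance of $\beta$,

$$\|\kappa_{x_0}\|=v/\sqrt2,\qquad \|\kappa_x\|\le s(\pi)/\sqrt2\quad(x\ne x_0).$$

Generate the successive labels of $x_0$ in advance. On the event of Lemma 3.3 we have $v\ge c_1/n$, so (8) forces all $n$ queries to equal $x_0$. By (5), $R_n\ge\frac18(V(\pi)+c_1/n)\ge c\epsilon$. □

### 3.1. Equivalence with Statistical Queries

Let $\mathcal H$ be a class of $\pm1$ classifiers and let $\mathcal F=b\mathcal H$. When $P$ is known, a statistical query [17] amounts to asking for $\langle\phi,h\rangle$ up to a tolerance, where $|\phi|\le1$. Let $Q(\epsilon)$ be the least $m\ge1$ for which some deterministic algorithm, using $m$ queries of tolerance $1/m$, always outputs a classifier with error at most $\epsilon$.

**Corollary 3.4.** *For $0<\epsilon\le\frac12$,*

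$$\Gamma(8\epsilon)\le Q(\epsilon)^3/\epsilon,\qquad \Gamma(b^2\epsilon/2)\ge c\,Q(\epsilon)^{1/4}. \tag{13}$$

*Consequently, for a sequence of classes with fixed $b$, the greedy rule learns $\mathcal F^+$ under all priors with a number of labels polynomial in the problem size and $1/\epsilon$ if and only if $Q(\epsilon)$ is polynomial in them.*

The greedy learner has membership queries and exact posterior inference, yet it is subject to the statistical query lower bounds. The proof of (13) adapts the arguments of Blum et al. [18] and Szörényi [19].

*Proof.* Let $m=Q(\epsilon)$ and let $V(\pi)\ge8\epsilon$. Answer each query $\phi$ by its mean under $\pi$. By Chebyshev's inequality, the targets for which some answer is invalid have mass at most $m^3\lambda/b^2$. All other targets are within error $\epsilon$ of the same output. Thus $V\le4\epsilon+4m^3\lambda$, which gives $s\ge\lambda\ge\epsilon/m^3$.

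For the second bound, since $\Gamma(\epsilon)\ge1/\epsilon$, it suffices to prove $\Gamma(b^2\epsilon/2)\ge cm^{1/4}$ for integers $2/\epsilon\le m<Q(\epsilon)$. Consider the following algorithm. In round $i$ it picks $h_i\in\mathcal H$ consistent with all previous answers, queries $\phi=h_i$, and receives $a_i$. It outputs $h_i$ if $a_i\ge1-2\epsilon+1/m$, in which case $h_i$ has error at most $\epsilon$.

Since $m<Q(\epsilon)$, some run lasts $m$ rounds with no output. For $i<l$ in this run,

$$|\langle h_i,h_l\rangle-a_i|\le1/m,\qquad \langle h_i,h_l\rangle\le1-\epsilon.$$

Put $j=\lfloor\sqrt m\rfloor\ge2$. Some $j$ answers lie in an interval of length $4/j$ with midpoint $a\in[-2,2]$. The corresponding classifiers have Gram matrix $a\mathbf 1\mathbf 1^T+(1-a)I+E$, where the entries of $E$ are at most $3/j$ in magnitude.

Centering removes the first term. Hence the uniform prior on these classifiers has $\lambda\le6/j$, and it has $V\ge b^2\epsilon/2$. Now $s\le\sqrt\lambda$ proves (13). The last assertion follows from Theorem 3.1. □

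## 4. VC CLASSES WITH LABEL NOISE

In this section the worst case rate over classes of a given VC dimension is derived. A classifier $h\in\mathcal H$ is observed through a binary channel. That is, $f_\theta(x)$ equals $\beta^+$ if $h(x)=1$ and $\beta^-$ otherwise, where $\theta=(h,\beta^+,\beta^-)$ and $|\beta^\pm|\le b$. Constants may now also depend on $d$.

We use Haussler's bound [20]. If $\mathcal H$ has VC dimension at most $d$, then for every $P$ and $\delta\in(0,1]$ it has a $\delta$-cover in the distance $P(h\ne h')$ of size at most

$$e(d+1)(2e/\delta)^d. \tag{14}$$

**Theorem 4.1.** *Let $d\ge1$ and $n\ge2$.*

*(a) For every class of VC dimension at most $d$, every $P$, every prior and every greedy policy,*

$$R_n\le C\left(\frac{\log n}{n}\right)^{2/(d+2)}. \tag{15}$$

*(b) There are such a class, a distribution $P$ and a prior, depending on $n$, for which every greedy policy has $R_n\ge c\,n^{-2/(d+2)}$.*

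*(c) If $d\ge2$ and the channel is a known BSC, the statement of (b) holds with $R_n\ge c\,n^{-3/(d+1)}$.*

For comparison, Sauer's lemma and (4) give $R_n=O(d\log n/n)$ for random sampling, since the two channel parameters contribute at most $2\log(n+1)$ to the information. Thus greedy selection moves the dimension from the constant into the exponent.

*Proof.* (a) Fix a posterior with $V>0$. Let $W$ be spanned by the constant function and a cover (14) with $\delta=V/8$. Then $\mathrm{dist}(f,W)^2\le4\delta=V/2$, so (6) and (7) give

$$s\ge cV^{1+d/2}.$$

At radius $1/n$ the class has metric entropy at most $C\log n$. Since $R_n\le B\,\mathbf EV_t$ for $t\le n$, Jensen's inequality and Lemma 3.2 give

$$c\,nR_n^{1+d/2}\le\sum_{t<n}\mathbf Es_t\le C\log n.$$

(b) Let $r$ be prime. The features are the points $(u,z)\in\mathbb F_r^{d-1}\times\mathbb F_r$, uniformly weighted with total mass $\frac12$, and a point $x_0$ of mass $\frac12$. For each affine map $a:\mathbb F_r^{d-1}\to\mathbb F_r$, let $h_a$ be positive exactly on $x_0$ and on the graph of $a$.

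The VC dimension is at most $d$. Indeed, requiring positive labels at the successive points of a shattered set gives a strictly decreasing chain of nonempty affine subspaces in the $d$ dimensional space of maps.

Let $a$ be uniform and put $g=1\{h_a=1\}$. At a grid point, $g$ has mean $1/r$. Its values at points with different $u$ are independent. At distinct points with equal $u$ they have covariance $-1/r^2$. Therefore, for each grid point $x$,

$$\|\mathrm{Cov}(g,g(x))\|^2\le r^{-d}\left[r^{-2}(1-1/r)^2+(r-1)r^{-4}\right]\le r^{-d-2}. \tag{16}$$

Take $\beta^-=-b$, and let $\beta^+$ be uniform on $[b/2,b]$ and independent of $a$. Then $f=-b+(\beta^++b)g$. While only $x_0$ has been queried, the posterior is a product and $a$ remains uniform. If $v$ is the posterior variance of $\beta^+$, then

$$\kappa_x=v\,\bar g(x)\,\bar g+\mathbf E(\beta^++b)^2\,\mathrm{Cov}(g,g(x)).$$

Hence $\|\kappa_{x_0}\|\ge v/\sqrt2$, while at grid points $\|\kappa_x\|\le v/r+4r^{-1-d/2}$.

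Choose $r$ between $Cn^{2/(d+2)}$ and twice that number, with $C$ large. On the event of Lemma 3.3 we have $v\ge c_1/n$, and (8) forces every query to equal $x_0$. On that event $V_n\ge c/r$, which proves (b).

(c) Put half of the test mass on the grid class with $d-1$ in place of $d$, omitting $x_0$. Spread the other half uniformly over $4n$ new points. Exactly one new point is positive, chosen uniformly and independently of $a$. The VC dimension is at most $d$, and the posterior is always a product.

Let $\mathcal A$ be the event that the positive new point is queried within $n$ steps. Until this happens, the run can be coupled with one in which all new points are negative. So $\Pr(\mathcal A)\le\frac14$. By Doob's inequality, with probability at least $\frac12$ the conditional probability of $\mathcal A$ stays below $\frac12$ throughout.

On that event the unqueried new points have equal posterior masses, with sum at least $\frac12$. Each such mass lies in $[1/(8n),1/3]$, so such a point satisfies

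$$\|\kappa_x\|\ge\sqrt{P(x)}\,\mathrm{Var}f(x)\ge cn^{-3/2}.$$

By (16), grid points have $\|\kappa_x\|\le4r^{-(d+1)/2}$ until one of them is queried. For $r$ of order $Cn^{3/(d+1)}$, (8) shows that none is queried. Thus $R_n\ge c/r$. □

## 5. LINEAR SEPARATORS WITH KNOWN NOISE

In this section it is shown that, for the BSC model of [1] with known crossover probability, the greedy rule needs only $O(\log^4(1/\epsilon))$ labels.

A class has disagreement coefficient at most $\vartheta$ if the following holds for all $h\in\mathcal H$ and $\rho>0$. All $h'\in\mathcal H$ with $P(h'\ne h)\le\rho$ agree with $h$ outside one set of mass at most $\vartheta\rho$. Homogeneous linear separators in $\mathbb R^d$, with features uniform on a centered sphere or ball, have VC dimension $d$ and $\vartheta=O(\sqrt d)$ [21]. Constants in this section may depend on $b$, $d$ and $\vartheta$.

**Theorem 5.1.** *Let $\mathcal H$ have VC dimension at most $d$ and disagreement coefficient at most $\vartheta$, and let $\mathcal F=b\mathcal H$. For every prior and every greedy policy,*

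$$R_n\le C\exp(-cn^{1/4}). \tag{17}$$

We first bound $s$ from below, and then record how a query affects powers of the posterior.

**Lemma 5.2.** *For a distribution $\pi$ on this class, let $h_0$ be the pointwise majority classifier. For $L\ge1$,*

$$\mathbf E\|f-bh_0\|\le2e^{-L}+CL\,s(\pi). \tag{18}$$

*Proof.* Define $\Delta=P(h\ne h_0)$, $\mu(\rho)=\pi(\Delta>\rho)$ and $w=\sup_\rho\sqrt\rho\,\mu(\rho)$. Then

$$\mathbf E\|f-bh_0\|\le2\int_0^1\mu(u^2)\,du\le2e^{-L}+2Lw.$$

It remains to show $s\ge cw$, and we may assume $w>0$. Choose $\rho$ such that $\mu_0=\mu(\rho)$ satisfies $\sqrt\rho\,\mu_0\ge w/2$. Then

$$\mu(\rho u)\le2\mu_0/\sqrt u\quad\text{for all }u>0. \tag{19}$$

So the hypotheses with $\rho<\Delta\le16\rho$ have mass at least $\mu_0/2$. They are within distance $32\rho$ of one another. Hence they all agree with $h_0$ outside a set $U$ with $\rho<P(U)\le(32\vartheta+16)\rho$.

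Let $V_U$ and $K_U$ be the variance and covariance operator in $L^2(P_U)$, where $P_U=P(\cdot|U)$. Since $h_0$ is the majority, $\mathrm{Var}\,h(x)\ge2\pi(h(x)\ne h_0(x))$. This gives $V_U\ge b^2\mu_0/(32\vartheta+16)$.

Let $W$ be spanned by $h_0$ and a $\delta$-cover (14) under $P_U$. By (19), in $L^2(P_U)$,

$$\mathbf E\,\mathrm{dist}(f,W)^2\le4\,\mathbf E\min\{\delta,\Delta/\rho\}=4\int_0^\delta\mu(\rho u)\,du\le16\mu_0\sqrt\delta.$$

For a small constant $\delta$, (7) yields $\|K_U\|_{HS}\ge c\mu_0$. Finally,

$$s^2\ge\int\|\kappa_x\|^2dP_U(x)\ge P(U)\|K_U\|_{HS}^2\ge cw^2.\qquad\square$$

**Lemma 5.3.** *In any model (1), let $Z=Z(\theta)$ take finitely many values and let $0<\gamma\le\frac12$. Let $\pi'$ be the posterior after querying $x$, and put $u_z=\mathbf E[f(x)|Z=z]$. With $c$ depending only on $b$,*

$$\mathbf E\,\pi'(z)^{1-\gamma}\le\pi(z)^{1-\gamma}\left(1-c\gamma(u_z-\bar f(x))^2\right). \tag{20}$$

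*Proof.* The ratio $\pi'(z)/\pi(z)=(1+Y_xu_z)/(1+Y_x\bar f(x))$ has mean one and variance at least $(u_z-\bar f(x))^2$. It is at most $(1+b)/(1-b)$. On this range the second derivative of $t^{1-\gamma}$ is at most $-2c\gamma$, and Taylor's theorem gives (20). □

*Proof of Theorem 5.1.* Let $L=n^{1/4}$ and $\eta=e^{-L}$. By (14) there is an $\eta$-cover $\{f_z\}$ with at most $e^{C_1L}$ members, where $C_1\ge1$. Let $Z$ index a member within $\eta$ of $f$. Put $\gamma=1/((C_1+1)L)$ and define

$$\Lambda(\pi)=\min_g\sum_z\pi(z)^{1-\gamma}\|f_z-g\|,$$

where $g\in L^2(P)$. A minimizer lies in the convex hull of the cover, so $V\le2(\Lambda+\eta)$.

Terms with $\pi(z)\ge e^{-1/\gamma}$ satisfy $\pi(z)^{1-\gamma}\le e\,\pi(z)$. The remaining weights sum to at most $e\eta$. Taking $g=bh_0$ and using (18),

$$\Lambda\le C\min\{1,\ \eta+Ls\}. \tag{21}$$

Now let $g$ be the minimizer, let $x$ be the greedy query, and put

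$$T=\sum_z\pi(z)^{1-\gamma}\|f_z-g\|\,(u_z-\bar f(x))^2.$$

Replacing $f$ by $f_Z$ in the first argument of $\kappa_x$ changes it by at most $\eta$. By (8) and Cauchy–Schwarz,

$$\frac s{2B}\le\eta+\sum_z\pi(z)\|f_z-g\|\,|u_z-\bar f(x)|\le\eta+\sqrt{\Lambda T}.$$

Together with (21), this gives $\Lambda\le CL\eta+CL^2T$. Keeping the same $g$ after the query and applying (20),

$$\mathbf E\Lambda(\pi')\le\Lambda-c\gamma T\le(1-c/L^3)\Lambda+C\eta/L^2.$$

Iterating, $\mathbf E\Lambda(\pi_n)\le Ce^{-cn/L^3}+CLe^{-L}$. With (5), this proves (17). □

## 6. LOOKAHEAD AND TEMPERING

In this section two modifications of the greedy rule are considered. Constants again depend only on $b$.

### 6.1. Planning Ahead

A policy has *lookahead $k$* if each query is the first query of an adaptive plan which exactly minimizes the expected value of $J$ after $j$ further queries, for some $1\le j\le k$. This includes both receding horizon planning and planning in blocks of $k$.

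**Theorem 6.1.** *Let $1\le k\le n$ and $M=2^\ell\ge Cn^4$. There is a class of $2M$ hypotheses on which, under the uniform prior, every policy with lookahead $k$ has*

$$R_n\ge c\min\{1,(\log M)/k\}. \tag{22}$$

Note that by (4), $k$ random labels already give regret at most $\log(2M)/k$, and so does one optimally planned block. Thus (22) is tight for block planning, and the other $n-k$ labels may improve the regret by only a constant factor.

*Proof.* Let $f_a(x)=\alpha(-1)^{a\cdot x}$ for $a,x\in\mathbb F_2^\ell$, with uniform features and

$$\alpha^2=\min\{b^2,(\log M)/(8Bk)\}.$$

Add $x_0$ as in Section 3, with $\beta=\pm\delta$ and $\delta^2=b^2/(16Bn)$. The posterior is always a product, and $J$ is the sum of a term for $a$ and a term for $\beta$.

Suppose that only $x_0$ has been queried so far, and consider a plan of length $j\le k$. The expected decrease of the term for $a$ is half the mutual information between the transcript and a test label on the cube, given the test feature. Comparing the predictive distribution with a fair sign and using orthogonality, this is at most $\alpha^2\,\mathbf E\sum_a\pi'(a)^2$, where $\pi'$ is the final posterior.

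Each query multiplies $\pi(a)^2$ in conditional expectation by at most $1+4B\alpha^2$. So this decrease is at most

$$(1+4B\alpha^2)^k/M\le M^{-1/2}. \tag{23}$$

A plan which starts on the cube queries $x_0$ at most $j-1$ times. By optional stopping, it reduces the term for $\beta$ no more than exactly $j-1$ such queries would.

Apply Lemma 3.3 with horizon $2n$. On its event, (5) and Jensen's inequality show that a $j$-th query at $x_0$ has conditional expected gain at least $\frac14(\delta^2/2)^2$. This exceeds (23) when $M\ge Cn^4$. Hence every optimal plan starts at $x_0$.

With probability at least $\frac12$ the cube is therefore never queried, and then $V_n\ge\frac12\alpha^2(1-1/M)$. □

### 6.2. Tempered Capacity Minimization

For a class of $M\ge2$ hypotheses, let $\gamma=1/(2+\log M)$ and define

$$A(\pi)=\sum_\theta\pi(\theta)^{1-\gamma},\qquad \tilde\pi=\frac{\pi^{1-\gamma}}{A(\pi)},\qquad \Psi(\pi)=A(\pi)\sqrt{J(\tilde\pi)}. \tag{24}$$

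Since $1\le A\le e$, the quantity $\Psi^2$ is, up to a bounded factor, the original criterion at a slightly flattened posterior. Algorithm 2 minimizes $\Psi$ greedily. The posterior and the final mixture learner are unchanged. As before, achieving half of the best expected decrease is sufficient.

**Algorithm 2** Tempered Capacity Minimization

> **for** $t=0$ to $n-1$ **do**
> &emsp; $x_{t+1}\leftarrow\arg\min_x\mathbf E[\Psi(\pi_{t+1})\,|\,\pi_t,\ x_{t+1}=x]$
> &emsp; $y_{t+1}\leftarrow Label(x_{t+1})$
> &emsp; $\pi_{t+1}\leftarrow$ Bayes update of $\pi_t$

**Theorem 6.2.** *Consider any class (1) with $M\ge2$ hypotheses, and let $0<\epsilon\le\frac12$. Suppose some policy with $N\ge1$ queries and some learner have expected regret at most $\epsilon$ for every $\theta$. Then, for every prior, Algorithm 2 has $R_n\le C\epsilon$ whenever*

$$n\ge CN\log M\,\log(1/\epsilon). \tag{25}$$

Note that the algorithm does not use $N$ or $\epsilon$, and no separation between hypotheses is required. The proof runs the optimal policy against a reference model, a device also used in [11, 14].

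*Proof.* Fix the current posterior and put $w_\theta=\pi(\theta)^{1-\gamma}$. By (2),

$$\Phi:=A\,J(\tilde\pi)=\min_q\sum_\theta w_\theta D(p_\theta\|q\,|P)\ge J(\pi).$$

Let $D_\theta$ be the divergence at the minimizer, and let $e_\theta(x)=(f_\theta(x)-\bar f(x))^2$. We apply (20) to $A$, and to $\Phi$ with $q$ held fixed. Since $\Psi=\sqrt{A\Phi}$, Cauchy–Schwarz and the AM-GM inequality give

$$\mathbf E\Psi(\pi')\le\Psi\left(1-\frac{c\gamma}2\sum_\theta\Big(\frac{w_\theta}A+\frac{w_\theta D_\theta}\Phi\Big)e_\theta(x)\right). \tag{26}$$

Run the given $N$ query policy on labels with mean $\bar f$, and let $\xi$ be its average query distribution. Call $\theta$ *hidden* if $\int e_\theta\,d\xi\le1/(32BN)$. For a hidden $\theta$, the chain rule bounds the divergence of this run from the run under $\theta$ by $\frac1{32}$. Their total variation distance is thus at most $\frac18$.

Let $\hat f$ be the label mean predicted by the given learner. Under $\theta$ we have $\mathbf E\|\hat f-f_\theta\|^2\le2\epsilon$, so $\|\hat f-f_\theta\|^2\le8\epsilon$ with probability at least $\frac34$. For hidden $\theta$ this event has probability more than $\frac12$ under $\bar f$. Hence any two hidden hypotheses are within squared distance $32\epsilon$.

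Suppose $V(\tilde\pi)\ge32\epsilon$. We claim that the hypotheses which are not hidden carry at least half of $A$, or at least a fraction $1/(8B)$ of $\Phi$.

To see this, assume the hidden set has $\tilde\pi$-mass $\nu\ge\frac12$. Let $g$ be its conditional mean, let $\tilde f$ be the mean under $\tilde\pi$, and put

$$S=\sum_{\theta\text{ not hidden}}\tilde\pi(\theta)\|f_\theta-\tilde f\|^2.$$

The deviations from $\tilde f$ average to zero. Cauchy–Schwarz therefore gives $\nu^2\|g-\tilde f\|^2\le(1-\nu)S$, so $\nu\|g-\tilde f\|^2\le S$. The variance within the hidden set is at most $16\epsilon$. Thus $V(\tilde\pi)\le16\epsilon+2S$, and $S\ge V(\tilde\pi)/4$. The claim follows from $D_\theta\ge\frac12\|f_\theta-\tilde f\|^2$ and $J(\tilde\pi)\le BV(\tilde\pi)$.

Averaging (26) over $x\sim\xi$ now shows that Algorithm 2 satisfies

$$\mathbf E\Psi(\pi')\le(1-c\gamma/N)\Psi(\pi)\quad\text{whenever }V(\tilde\pi)\ge32\epsilon.$$

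Let $\tau$ be the first time at which this condition fails. Initially $\Psi\le e$, and before $\tau$ we have $\Psi\ge4\sqrt\epsilon$. Under (25),

$$\Pr(\tau>n)\le\epsilon^{-1/2}e^{-c\gamma n/N}\le\epsilon.$$

At time $\tau$, $J(\pi_\tau)\le\Phi\le32eB\epsilon$. Optional stopping completes the proof. □

## 7. DISCUSSION

In this work the greedy use of the conditional model capacity criterion has been analyzed for binary labels with probabilities bounded away from zero. In the presence of one nuisance parameter, its label complexity under the worst prior is governed by the posterior covariance. This ties the rule to statistical query learning, and allows it to need exponentially more labels than random sampling. The same rule needs only polylogarithmically many labels for linear separators with uniform features and a known BSC. Its tempered version competes with the minimax policy on every finite class.

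Three questions remain open. The lower bounds use unfavorable priors, and do not cover the capacity achieving prior of [1]. For VC classes with a known BSC, the worst case exponent is only located between $2/(d+2)$ and $3/(d+1)$. Finally, Theorem 5.1 gives a stretched exponential rate, and we have not determined whether the greedy rule attains a fully exponential rate for linear separators.
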